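\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\e{\varepsilon}
\def\W{\mathcal W}
\def\X{\mathcal X}
\def\K{\mathcal K}
\def\HH{\mathcal H}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\lin{\operatorname{span}}
\def\Solve{\operatorname{Solve}}
\def\Rough{\operatorname{Rough}}

\begin{document}
\title{A nearly optimal randomized solver for clustered singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conjugate gradient method profits from clustered singular values, while the randomized Kaczmarz method does not. We determine how much of this profit is available to a solver that reads random equations one at a time and cannot store them. Consider Gaussian equations in $n$ unknowns with a slightly noisy right hand side. Let the singular values lie in an arbitrary union of intervals that are not too short, and let $D$ be the Chebyshev estimate of the number of conjugate gradient steps for this set. Then $nD$ equations are necessary and sufficient, up to a factor subpolynomial in the condition number. Our algorithm has nearly linear memory, and the lower bound covers every algorithm with memory somewhat below $n^2$. It follows from a lifting theorem: {\em with small memory, $n$ equations are worth only a bounded number of Krylov steps}. Finite termination, on the other hand, is lost. There is a spectrum of $O(\log^3n)$ points on which every such solver needs $n^{1+c}$ equations.
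\end{abstract}

\section{Introduction and state of the art}

We consider an extremely overdetermined system
\begin{equation}\label{system}
\langle a_i,x\rangle\approx b_i,\qquad i=1,2,\dots,
\end{equation}
in $n$ unknowns, whose equations are drawn at random. Strohmer and Vershynin \cite{SV} proved that Kaczmarz's method solves consistent systems of this kind at an exponential rate that depends only on a condition number. The method keeps one vector and forgets each equation after using it.

Their comparison with conjugate gradients (CG) has a mixed outcome. Kaczmarz's method wins on tall standard Gaussian matrices. But if one singular value is tiny and the others are equal, CG stops after two steps, whereas Kaczmarz's method hardly moves. One can run CG on a sample of $O(n)$ equations, at the price of storing $n^2$ numbers. Can a solver with small memory adapt to the singular values as CG does? What is the best it can do on a given spectrum?

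Momentum reduces the dependence on the condition number to that of CG \cite{LW,Jain}, but makes no use of gaps in the spectrum. Block methods exploit large outlying singular values \cite{DNRY}. Closest to our algorithm is the multiscale gradient method of Kelner et al.\ \cite{BSLS}. Its stochastic version handles well separated clusters, at a cost that is a product of polynomial factors, one for each cluster.

Lower bounds for matrix--vector products are classical \cite{NY} and extend to randomized algorithms, see \cite{DEM}. They say nothing about a solver that sees whole equations. For such solvers Sharan, Sidford and Valiant \cite{SSV} proved that subquadratic memory forces a dependence on the accuracy, and conjectured a polynomial dependence on the condition number. The sharp dependence on the accuracy for isotropic rows was obtained in \cite{OAI}. Our concern is the dependence on the whole spectrum.

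In Section~\ref{s:alg} we construct a solver with nearly linear memory that spends about $n$ equations per CG step, for any set of singular values prescribed up to a small relative error. In Section~\ref{s:opt} we prove that, for every set of singular values, no solver with small memory does better. Section~\ref{s:cg} combines the two results and shows that having few distinct singular values can be of almost no help.

Two restrictions should be stated at once. The lower bound needs noise in the right hand side, which may be polynomially small but not zero. It also needs the condition number to be at most a small power of $n$.

\medskip
{\bf Systems, solvers and degrees.}
In a {\em Gaussian system} the rows $a_i$ are independent $N(0,\Sigma)$ vectors, and $b_i=\langle a_i,x\rangle+\sigma z_i$, where $\|x\|=1$ and the $z_i$ are independent standard normal variables. The solver does not know $\Sigma$ or $x$. It knows that the eigenvalues of $\Sigma$ lie in a compact set $E$ with $\min E=k^{-2}$ and $\max E=1$. Thus $k$ bounds the usual condition number of the system. The task is to find $\hat x$ with $\|\hat x-x\|\le\e$. We assume throughout that $k$ exceeds a large absolute constant and that
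\[
0<\e\le1/10,\qquad 0\le\sigma\le\e/k .
\]
With unlimited memory, least squares on $O(n)$ equations then suffices.

A {\em solver with $M$ bits} has a state in $\{0,1\}^M$. It updates the state by an arbitrary measurable function of the state and the next equation, and its output is a function of the last state. These functions may be random and may depend on time.

Let $D(E,\e)$ be the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\e$ on $E$, and put $D(E)=D(E,1/2)$. This is the standard estimate for the number of CG steps. We may take the zeros $z$ of $p$ in $[k^{-2},1]$. Indeed, replacing $1/z$ by the nearest point of $[1,k^2]$ does not increase $|1-\lambda/z|$ for $\lambda\in E$.

The letters $C,c$ denote positive absolute constants, and $\lesssim$ hides such a constant. Norms are Euclidean or spectral unless marked otherwise. We use the following facts.
\begin{itemize}
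\item Markov's inequality: a polynomial of degree $h$ on an interval $I$ satisfies $\max_I|p'|\le 2h^2|I|^{-1}\max_I|p|$.
\item With probability $1-2e^{-t^2/2}$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ \cite{Ver}.
\item The matrix Freedman inequality \cite{Tropp}: let a sum of symmetric $n\times n$ martingale differences have terms of norm at most $b$. The probability that the sum has norm at least $t$, while its predictable quadratic variation has norm at most $v$, is at most $2n\exp(-t^2/(2v+2bt/3))$.
\end{itemize}

\section{The algorithm and its rate of convergence}\label{s:alg}

Call $E$ {\em $\rho$-thick} if it is a union of intervals $[s,t]$ with $t\ge(1+\rho)s$. In this section $E$ is $\rho$-thick, with $1/k\le\rho\le1/2$.

The optimal polynomial for $E$ is too sensitive to be evaluated directly with sampled matrix--vector products. We cut it into pieces, one for each range of scales, and remove the sampling error between the scales by iterative refinement. Solving through shifted systems is a familiar device \cite{FGKS}, and so is recursion over scales \cite{BSLS}. What we have to show is that the costs of the pieces multiply to essentially $D(E)$. Put
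\[
R=\exp\Big(2\sqrt{\log k\cdot\log(\rho^{-1}\log k)}\Big),\qquad
L=\Big\lceil\frac{2\log k}{\log R}\Big\rceil,\qquad \mu_i=R^{-i}.
\]
Then $\mu_L\le k^{-2}<\mu_{L-1}$, and
\begin{equation}\label{Rfacts}
\rho^{-1}\log k\le R\le k^3,\qquad (\log k)^L\le R^C .
\end{equation}
Let $H_i=\Sigma+\mu_iI$. For $0\le i<L$ define
\[
\varphi_i(\lambda)=\frac{\lambda+\mu_{i+1}}{\lambda+\mu_i},\qquad
E_i=\varphi_i\big(E\cup[0,\mu_{i+1}/2]\cup[\mu_i,\infty]\big)\subset[1/R,1].
\]
Since $\varphi_i'\ge1/(8\mu_i)$ on $[0,\mu_i]$, the set $E_i$ is a union of intervals of length at least $R^{-3}$. It contains the spectrum of
\[
\Phi_i=H_i^{-1}H_{i+1}=I-(\mu_i-\mu_{i+1})H_i^{-1}.
\]
Let $q_i$ be a polynomial of least degree $D_i$ with $q_i(0)=1$ and $|q_i|\le1/4$ on $E_i$. Put $\psi_i(t)=(1-q_i(t))/t$.

\begin{algorithm}\label{alg}
Let $\gamma=R^{-C_0}$ and $N=\lceil C_1n/\gamma^2\rceil$, with large constants $C_0,C_1$. Each product $\hat\Sigma y=\frac1N\sum\langle a,y\rangle a$ below uses $N$ new rows.
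\begin{itemize}
\item $\Solve_i(g)$: start from $y=0$, repeat $\lceil2\log(1/\gamma)\rceil$ times the step
\[
y\leftarrow y+\Rough_i(g-\hat\Sigma y-\mu_iy),
\]
and return $y$.
\item $\Rough_0(g)$: return $2g/3$.
\item $\Rough_{i+1}(g)$: return $\psi_i(\Phi_i)\Solve_i(g)$, evaluated by the three-term recurrence of the orthonormal polynomials of $E_i$. Here every product $\Phi_iy$ is replaced by $y-(\mu_i-\mu_{i+1})\Solve_i(y)$.
\end{itemize}
Starting from $\hat x=0$, repeat $\lceil3\log(k/\e)\rceil$ times, with $N$ new equations,
\[
\hat x\leftarrow\hat x+\Solve_L\Big(\frac1N\sum\big(b-\langle a,\hat x\rangle\big)a\Big).
\]
\end{algorithm}

\begin{theorem}\label{upper}
Let $n\ge\log(k/\e)$. Algorithm~\ref{alg} stores $O(n\log k)$ numbers and reads at most
\[
n\,D(E)\,R^C\log(k/\e)
\]
equations. On every Gaussian system with spectrum in $E$, its output satisfies $\|\hat x-x\|\le\e$ with probability at least $0.9$.
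\end{theorem}

Note that $R=k^{o(1)}$ whenever $\rho=k^{-o(1)}$. The proof needs two lemmas.

\begin{lemma}\label{product}
We have $D_i\le R^4$ for all $i$, and $\prod_{i<L}D_i\le D(E)R^C$.
\end{lemma}

\begin{proof}
Let $p(\lambda)=\prod_z(1-\lambda/z)$ attain $D(E)$, and put $w(s)=\sum_z\min(1,s/z)$. Then
\[
w(1)=D(E),\qquad w(Rs)\le Rw(s),\qquad w(k^{-2})\ge1-p(k^{-2})\ge1/2 .
\]
Fix $i$ and write $\mu=\mu_i$, $\mu'=\mu_{i+1}$. It suffices to prove
\begin{equation}\label{ratio}
D_i\lesssim\log k\cdot\log R\cdot w(\mu)/w(\mu').
\end{equation}
Indeed, the product then telescopes, $w(\mu_L)\ge1/(2R)$, and \eqref{Rfacts} applies.

We first discard the large zeros. With $h=\lceil8w(\mu)\log k\rceil$ let
\[
P(\lambda)=(1+\lambda/\mu)^{-h}\prod_{z\le2\mu}(1-\lambda/z).
\]
The product has at most $2w(\mu)$ factors, each bounded by $k^2(1+\lambda/\mu)$. Hence $|P|\le1$ on $[\mu,\infty]$. For $\lambda\le\mu$ we have
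\[
\prod_{z>2\mu}(1-\lambda/z)^{-1}\le e^{2w(\mu)\lambda/\mu}\le(1+\lambda/\mu)^h,
\]
so $|P|\le1$ on $E$ as well. Next, $P(-\mu')\ge p(-\mu')\ge2^{w(\mu')}$. Finally, on $[0,\mu'/2]$,
\[
|P|\le\prod_z\max(1,\mu'/2z)\le2^{-w(\mu')}p(-\mu').
\]
In the variable $t=\varphi_i(\lambda)$, the function $P/P(-\mu')$ is a polynomial $Q$ of degree $h$ with zeros in $[1/R,1]$. We have shown that $Q(0)=1$ and that $|Q|\le2^{-w}$ on $E_i$, where $w=w(\mu')$.

We now take an approximate root of $Q$. Let $A$ be a large constant. Replacing $Q$ by a power does not change $h/w$, so we may assume that $K=\lfloor w/(A\log R)\rfloor\ge1$. Add zeros at $1$ until $K$ divides the degree. Sort the zeros and deal them cyclically into sets $Z_1,\dots,Z_K$. This factors $Q$ as $Q_1\cdots Q_K$ with $Q_b(0)=1$. Each factor has degree $h'\le3A(h/w)\log R\le R^4$.

The sets $Z_1$ and $Z_b$ interlace. Therefore $Q_1/Q_b$ is a constant at most $R$ times $1+\sum_{z\in Z_b}c_z/(t-z)$, where $c_z\ge0$ and $\sum c_z\le1$. Taking the geometric mean over $b$ gives, for $t\in E_i$,
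\begin{equation}\label{root}
\log|Q_1(t)|\le-\frac wK\log2+\log R+\frac1K\sum_b\log\Big(1+\frac1{\dist(t,Z_b)}\Big).
\end{equation}
By Markov's inequality, $|Q_1|\ge\frac12\max_{E_i}|Q_1|$ on some interval $I\subset E_i$ of length $R^{-12}$. The mean of $|t-z|^{-1/2}$ over $I$ is at most $3|I|^{-1/2}$. By Jensen's inequality, each logarithm in the last sum of \eqref{root} has mean at most $2\log(1+3h'R^6)$ over $I$. Thus $\max_{E_i}|Q_1|\le2^{-A\log R}R^{22}\le1/4$. So $D_i\le h'$, which proves \eqref{ratio}.
\end{proof}

\begin{lemma}\label{stable}
Let $\Phi$ be self-adjoint for some inner product, with spectrum in $E_i$. Suppose that every product $\Phi y$ in the recurrence is computed with error at most $5\gamma\|y\|$. Then $\psi_i(\Phi)y_0$ is computed with error at most $R^C\gamma\|y_0\|$, where $C$ does not depend on $C_0$.
\end{lemma}

\begin{proof}
Let $\pi_l$ be orthonormal for the normalized Lebesgue measure $ds$ on $E_i$, so that $\theta_l\pi_{l+1}=(t-\alpha_l)\pi_l-\theta_{l-1}\pi_{l-1}$. The polynomials
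\[
G_{lj}(t)=\int\frac{\pi_l(t)-\pi_l(s)}{t-s}\,\pi_j(s)\,ds
\]
vanish for $l\le j$. They satisfy the same recurrence in $l$, with the extra term $\delta_{lj}$. So if $f_j$ is the error in the $j$-th product, the computed vectors are
\[
y_l=\pi_l(\Phi)y_0+\sum_{j<l}G_{lj}(\Phi)f_j .
\]
The degrees are at most $R^4$, and the intervals have length at least $R^{-3}$. Markov's inequality therefore bounds $\pi_l$ and $\pi_l'$ by $R^C$ on the $R^{-12}$-neighborhood of $E_i$. Hence $|G_{lj}|\le R^C$ on $E_i$. For large $C_0$, induction gives $\|y_l-\pi_l(\Phi)y_0\|\le R^C\gamma\|y_0\|$. The coefficients of $\psi_i$ in the basis $\pi_l$ are at most $2R$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Each level keeps $O(1)$ vectors. A call of $\Solve_{i+1}$ reads $O(\log R)$ batches itself and makes $O(D_i\log R)$ calls of $\Solve_i$. Lemma~\ref{product} and \eqref{Rfacts} give the stated number of equations. By a union bound, with probability $0.9$ every batch satisfies
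\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\gamma,\qquad
\Big\|\frac1N\sum z\,\Sigma^{-1/2}a\Big\|\le\gamma .
\]
Write $\|y\|_i=\|H_i^{1/2}y\|$. Then $\|H_i^{-1}(\hat\Sigma-\Sigma)y\|_i\le\gamma\|y\|_i$ for all $y$ and $i$.

We claim that $\Rough_i$ and $\Solve_i$ approximate $H_i^{-1}g$ in the norm $\|\cdot\|_i$ with relative errors $1/2$ and $5\gamma$. This is clear for $\Rough_0$. If it holds for $\Rough_i$, a refinement step turns a relative error $e$ into at most $\frac12e+\frac32\gamma(1+e)$. This gives the claim for $\Solve_i$.

Now let $y^*=H_{i+1}^{-1}g$. We have
\[
y^*-\psi_i(\Phi_i)H_i^{-1}g=q_i(\Phi_i)y^*,\qquad
\|H_i^{-1}g\|_i\le\|y^*\|_{i+1},\qquad \|\cdot\|_{i+1}\le\|\cdot\|_i .
\]
By Lemma~\ref{stable}, applied in the norm $\|\cdot\|_i$, the relative error of $\Rough_{i+1}$ is at most $\frac14+R^C\gamma\le\frac12$. The claim follows by induction.

Since $\Sigma\preceq H_L\preceq2\Sigma$, an outer step turns $e=\|\hat x-x\|_L$ into at most $(\frac12+7\gamma)e+2\gamma\sigma$. It remains to use $\|\hat x-x\|\le k\|\hat x-x\|_L$ and $k\sigma\le\e$.
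\end{proof}

Every step of this proof tolerates polynomially small relative errors. The stored numbers may therefore be rounded to $O(\log(nk/\e))$ bits.

\section{Optimality}\label{s:opt}

Now let $E$ be arbitrary. Denote by $E^+$ the set of $\lambda\in[k^{-2},1]$ such that $|\log(\lambda/\lambda')|\le n^{-2}$ for some $\lambda'\in E$. We consider memory in the range
\begin{equation}\label{memory}
n\le M\le(\sigma/\log n)^C\,n^2 .
\end{equation}
No attempt is made to optimize the exponent $C$.

\begin{theorem}\label{lower}
Assume \eqref{memory}. Suppose that a solver with $M$ bits reads $m$ equations and achieves $\|\hat x-x\|\le\e$ with probability $1/2$ on every Gaussian system with spectrum in $E$ and noise level $\sigma$. Then
\[
m\ge c\,n\,\big(D(E^+,2\e)-C\log(1/\sigma)\big).
\]
\end{theorem}

\subsection{A lifting theorem}

Let $\mu$ be any probability measure with $r\le1/\sigma$ atoms in $[\sigma^2,1]$. Orthonormalize $\lambda,\lambda^2,\dots,\lambda^r$ in $L^2(\mu)$. In this basis, multiplication by $\lambda$ is a tridiagonal matrix $K$, and the constant function $1$ has coordinates $x_1,\dots,x_r$.

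Let $d=\lfloor\sigma^3n/3\rfloor$ and fix a unit vector $\xi\in\R^d$. Let $F=(F_1,\dots,F_r)$ be a uniformly random $n\times rd$ matrix with orthonormal columns, split into blocks of $d$ columns. Put
\begin{equation}\label{ensemble}
\Sigma=I+\sum_{i,j}(K-I)_{ij}F_iF_j^T,\qquad x=\sum_jx_jF_j\xi .
\end{equation}
Then $x$ has spectral measure $\mu$, and the Krylov spaces of the system are
\[
\K_j=\lin(\Sigma x,\dots,\Sigma^jx)=\lin(F_1\xi,\dots,F_j\xi),
\]
with $\K_j=\K_r$ for $j>r$. Thus $\Sigma$ contains $d$ copies of a Lanczos chain, too many to remember, and only one of them matters.

\begin{theorem}\label{lift}
Assume \eqref{memory}. Let a solver with $M$ bits read $m$ equations of the system \eqref{ensemble}, and put $j=\lceil C(m/n+\log(1/\sigma))\rceil$. With probability at least $0.9$, its output satisfies
\[
\|\hat x-f(\Sigma)x\|\ge\tfrac12\dist\big(f(\Sigma)x,\K_j\big)\qquad\text{for all functions }f .
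\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $r=D(E^+,2\e)$. The Chebyshev polynomials of $[k^{-2},1]$ show that $r\le k/\e\le1/\sigma$, so we may assume $m\le n/\sigma$.

Let $p^*$ minimize $\max_{E^+}|p|$ among polynomials of degree less than $r$ with $p(0)=1$. By the alternation theorem there is a probability measure $\mu$ on $r$ extremal points of $p^*$ for which $p^*$ is orthogonal to $\lambda,\dots,\lambda^{r-1}$. For this measure, $\dist(x,\K_{r-1})=\max_{E^+}|p^*|>2\e$.

Move the eigenvalues of $\Sigma$ into $E$, keeping the eigenvectors and $x$. The relative entropy between the two laws of $m$ equations is $O(mn\cdot n^{-4})=O(1/n)$. So the solver succeeds on \eqref{ensemble} with probability above $0.4$. Theorem~\ref{lift} with $f=1$ now forces $j\ge r$.
\end{proof}

The proof of Theorem~\ref{lift} follows the general plan of pointer chasing \cite{NW}: the solver advances along the chain at bounded speed. The difficulty is that every equation carries information about every link. A solver could also encrypt its state with a key extracted from the equations, so the states alone need not show what it knows. We deal with this first.

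\subsection{What a small memory knows about a covariance matrix}

We enlarge the sequence of states to a {\em record}. The record exhibits a subspace of small dimension, outside of which it carries almost no information. As in \cite{BHO}, information is measured by the gradient of the log-likelihood.

Let $\delta>0$ be small, $\beta=\delta/\log n$ and $N=\lfloor\beta^{16}n\rfloor$. Consider a deterministic algorithm with $M$ bits, where $n\le M\le\beta^{50}n^2$. It reads $T\le n/(\delta N)$ batches, each of $N$ independent $N(0,\Gamma)$ vectors in $\R^n$. We assume
\begin{equation}\label{Gamma}
\delta I\preceq\Gamma\preceq4I,\qquad \tr\Gamma^{-1}\le3n .
\end{equation}
Note that $n\ge\beta^{-50}$ and $T\lesssim\beta^{-17}$.

\begin{theorem}\label{record}
There are records $\Pi_0,\dots,\Pi_T$, each extending the previous one, whose likelihoods $p_s(\Gamma)$ are smooth and positive, with the following properties.
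\begin{enumerate}
\item[(a)] By rules independent of $\Gamma$, the record $\Pi_s$ determines the state after $s$ batches and two subspaces $\W_s$ and $W_{s+1}$. Both have expected dimension at most $\delta n$. The space $\W_0$ is spanned by independent $N(0,\Gamma-\delta I/2)$ vectors.
\item[(b)] The symmetric matrices $S_s=\nabla_\Gamma\log(p_s/p_{s-1})$ are martingale differences. If $v$ is determined by $\Gamma$ and $\Pi_{s-1}$, and $\|v\|\le1$, then
\[
\E\|S_sv\|^2\lesssim nN\big(\delta+\E\,\omega_s(v)\big),\qquad
\omega_s(v):=\sup_{u\in W_s}\frac{\langle u,v\rangle^2}{\langle\Gamma u,u\rangle}.
\]
\item[(c)] There are symmetric matrices $R_s=R_s(\Gamma,\Pi_s)$ with $\E\|R_s\|^2\lesssim\delta n^2$ and the following property. If $\Omega$ is skew-symmetric, and both $\Omega$ and $\dot\Gamma=\Omega\Gamma-\Gamma\Omega$ vanish on $\W_s$, then
\[
\langle\nabla_\Gamma\log p_s,\dot\Gamma\rangle=\langle R_s,\dot\Gamma\rangle .
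\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following consequence of Jensen's inequality. Let $o$ be a random element of a countable set with weights $\pi$ of sum at most $1$. If $\E e^{\Psi(o')}\le1$ for every fixed $o'$, then
\begin{equation}\label{freeze}
\E\,\Psi(o)\le\E\log(1/\pi(o)).
\end{equation}
In Steps 1--3 we fix the incoming state and study one batch, an $N\times n$ matrix $X_0$.

\medskip
{\em Step 1: extracting the rows that are remembered.}
The new state may contain some linear combinations of the rows. We find them greedily, in the spirit of the density-restoring partitions of \cite{GPW}. The procedure is short because naming a combination costs about $N$ bits, far less than remembering it.

Let $L=\lceil2\log n\rceil$, $\eta^2=\delta/(2L+2)\gtrsim\beta$ and $\tau=\beta^6n$. Write
\[
X_{i-1}=X_i+\eta Z_i,\qquad i=1,\dots,L+1 .
\]
Here the $Z_i$ are independent standard Gaussian matrices, independent of $X_{L+1}$, whose rows are $N(0,\Gamma-\delta I/2)$. In the unit sphere of each subspace of $\R^N$, fix a net of at most $(CL)^N$ points such that every unit vector of the subspace has inner product at least $1-1/(2L+2)$ with a net point.

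We build a {\em list}. Its round $0$ is the new state. Rounds $1,\dots,L+1$ append orthonormal vectors $y\in\R^N$, and the end of each round is marked. Let $Y$ be the projection onto the span of the vectors chosen so far, and $Y^\perp=I-Y$. During round $i$, let $\HH$ be the $\sigma$-field generated by
\begin{itemize}
\item $X_i$, the current list, and $YZ_i$;
\item for each $j<i$, the matrix $YZ_j$ as it was at the end of round $j$.
\end{itemize}
If $\E[Z_i^TY^\perp Z_i\mid\HH]\preceq i^2\tau I$, the round ends. Otherwise take a unit top eigenvector $g$, append the net point $y$ in the range of $Y^\perp$ that maximizes $\langle y,Z_ig\rangle$, and repeat. Since we condition on $X_i$, these rules do not involve $\Gamma$.

Let $\nu_i$ be the number of vectors chosen in round $i$, and $\nu=\nu_1+\dots+\nu_L$. We claim that
\begin{equation}\label{count}
\E\nu\lesssim M/\tau,\qquad \E\nu_{L+1}\lesssim1/\tau .
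\end{equation}

Put $D_1=Z_1$, and $D_i=(Z_i-Z_{i-1})/\sqrt2$ for $i\ge2$. At a step of round $i$,
\[
\E[\langle y,Z_ig\rangle^2\mid\HH]\ge(i-\tfrac12)^2\tau,\qquad
\E[\langle y,Z_{i-1}g\rangle^2\mid\HH]\le(i-1)^2\tau .
\]
The second bound, for $i\ge2$, is the stopping rule of round $i-1$. Indeed, adjoin $(X_i,Z_i)$ to the last $\sigma$-field of that round. The resulting field contains $\HH$ and determines $y$ and $g$. The conditional law of $Z_{i-1}$ is unchanged, because earlier rounds see $(X_i,Z_i)$ only through $X_{i-1}$. By the triangle inequality in $L^2$, the sum $\Xi_i=\sum\langle y,D_ig\rangle^2$ over the steps of round $i$ satisfies
\[
\E\,\Xi_i\ge\tau\,\E\nu_i/8 .
\]

For an upper bound, note that $D_i$ is independent of
\[
\mathcal A=\sigma(X_i,\;Z_i+Z_{i-1},\;Z_1,\dots,Z_{i-2}),
\]
which determines the rounds up to $i-2$. (For $i=1$ take $\mathcal A=\sigma(X_1)$.) Let $o$ be rounds $i-1$ and $i$ of the list, with each $y$ coded by its index in the net. If $o$ is frozen at a fixed value, each $g$ becomes a function of $\mathcal A$ and the current $YD_i$, while the next $y$ is orthogonal to the range of $Y$. So the variables $\langle y,D_ig\rangle$ are independent standard normals, and \eqref{freeze} applies to $\Psi=\Xi_i/4-\nu_i$.

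Give a state the weight $2^{-M}$. Give a round with $l$ vectors the weight $e^{-Bl-1}$, where $B=CN\log L\le\tau/200$. For $i\ge2$ we obtain
\[
(\tau/32-1)\,\E\nu_i\le B\,\E\nu_i+B\,\E\nu_{i-1}+2,
\]
so that $\E\nu_i\le\frac15\E\nu_{i-1}+80/\tau$. In the same way $\E\nu_1\le40(M+1)/\tau$. Since also $\nu_1\le N$, this proves \eqref{count}.

\medskip
{\em Step 2: the record and its likelihood.}
The batch adds one {\em entry} to the record: the list after round $L$, together with the rows $X_L^Ty$ for all its vectors $y$. Round $L+1$ serves only for the analysis. From now on, $Y$ and $\HH$ are taken at the start of round $L+1$. Put $V=X_{L+1}$, $Z=Z_{L+1}$ and
\[
G^\circ=Z^TYZ-\nu I,\qquad G=Z^TY^\perp Z-(N-\nu)I,\qquad H=\E[G\mid\HH].
\]
The rows of $X_L$ have covariance $\Gamma_L=\Gamma-L\eta^2I\succeq\Gamma/2$. The list is a randomized function of $X_L$, by a rule independent of $\Gamma$. So the likelihood of the entry has two factors. The first is the Gaussian density of the revealed rows. The second is the probability of the list, integrated over the remaining Gaussian rows.

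For a row $u$ of $X_L$ and the corresponding row $z$ of $Z$, Gaussian conditioning gives
\[
\frac1{2\eta^2}\E[zz^T-I\mid u]=\tfrac12\Gamma_L^{-1}(uu^T-\Gamma_L)\Gamma_L^{-1}.
\]
The right side is the gradient of the log-density of $u$. Given $X_L$, the list is independent of $Z$. Hence the two factors have logarithmic gradients
\[
S^\circ=\frac{\E[G^\circ\mid\text{entry}]}{2\eta^2},\qquad
S'=\frac{\E[H\mid\text{entry}]}{2\eta^2}.
\]
Their sum $S$ is the conditional expectation of $\frac12\Gamma_L^{-1}(X_L^TX_L-N\Gamma_L)\Gamma_L^{-1}$. Therefore $\E S=0$, and by \eqref{Gamma},
\begin{equation}\label{full}
\E S^2\preceq\tfrac N4\big((\tr\Gamma_L^{-1})\Gamma_L^{-1}+\Gamma_L^{-2}\big)\preceq CnN\,\Gamma^{-1}.
\end{equation}

\medskip
{\em Step 3: only few directions are measured.}
Call the batch {\em regular} if $\nu_{L+1}=0$. This event lies in $\HH$, and on it $\|H\|\le(L+1)^2\tau+N\le\beta^4n$. Let $H'$ equal $H$ for regular batches and $0$ otherwise.

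With the whole list frozen, $H'$ is independent of $Y^\perp Z$. The moment generating function of a Gaussian quadratic form then allows us to take
\[
\Psi=\frac{\langle H',G\rangle}{4n}-\frac{2N\|H'\|_F^2}{(4n)^2}
\]
in \eqref{freeze}. Since $\E\langle H',G\rangle=\E\|H'\|_F^2$, we get
\[
\E\|H'\|_F^2\lesssim n(M+B\,\E\nu+L)\lesssim nM .
\]
Irregular batches have probability $O(1/\tau)$ by \eqref{count}, and $\|Z\|^2\le9n$ apart from an exponentially small tail. Consequently
\begin{equation}\label{Hbounds}
\E\|H-H'\|^2\lesssim n^2/\tau,\qquad \E\|H\|_F^2\lesssim nM+Nn^2/\tau\lesssim nM .
\end{equation}

Define
\[
\hat J(V)=\E\big[H^2+(n+\|Z\|^2)(Z^TYZ+\nu I)\bigm| V\big],\qquad J=\E\hat J(V).
\]
The function $\hat J$ does not depend on $\Gamma$. We have $G^2\preceq2\|Z\|^2Z^TZ+2N^2I$, and $\E\|Z\|^2Z^TZ\preceq CnNI$ by rotation invariance. Together with \eqref{count} and \eqref{Hbounds}, this gives
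\begin{equation}\label{J}
0\preceq\hat J(V)\preceq CnN\,I,\qquad \tr J\lesssim nM+n^2(1+\E\nu)\lesssim nM/\beta^6 .
\end{equation}
From the definition of $J$ and from $\E S'=-\E S^\circ$,
\begin{equation}\label{SJ}
\E S^2\preceq CJ/\beta^2,\qquad \pm\E S'\preceq CJ/(\beta n).
\end{equation}

\medskip
{\em Step 4: finding these directions without knowing $\Gamma$.}
Let $\Pi_0$ consist of $\lceil\beta^{-14}\rceil$ independent copies of $V$, which the algorithm never sees. Let $\hat J_s$ and $J_s$ belong to batch $s$. They depend on the past only through the incoming state. Average $\hat J_s$ over the copies in $\Pi_0$, and let $W_s$ be spanned by the eigenvectors of this average with eigenvalues above $\beta^6nN$.

Let $\W_s$ be spanned by $W_1,\dots,W_s$, the rows in $\Pi_0$, and the rows revealed in the first $s$ entries. By \eqref{count} and \eqref{J},
\[
\E\dim\W_T\lesssim\frac{TM}{\beta^{12}N}+\beta^{-14}N+\frac{TM}\tau\lesssim\beta^2n .
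\]
This proves (a).

The incoming state is independent of $\Pi_0$. By \eqref{J} and the matrix Freedman inequality, the average is within $\beta^6nN$ of $J_s$, except with probability $2ne^{-c/\beta^2}\le n^{-10}$. Outside this event the projection $Q_s$ onto $W_s^\perp$ satisfies
\begin{equation}\label{weak}
\|Q_sJ_sQ_s\|\le2\beta^6nN .
\end{equation}
The exceptional events are determined by $\Gamma$ and $\Pi_{s-1}$. By \eqref{J}, they contribute negligibly to the expectations below.

\medskip
{\em Step 5: proof of (b) and (c).}
Write $v=\Gamma u+y$ with $u\in W_s$ and $y\perp W_s$. Then $\langle\Gamma u,u\rangle=\omega_s(v)$ and $\|y\|^2\lesssim1+\omega_s(v)$. Apply \eqref{full} to $\Gamma u$, and \eqref{SJ} and \eqref{weak} to $y$. This gives (b).

In (c), the rotations $e^{t\Omega}$ fix all revealed rows, including those in $\Pi_0$. So the Gaussian densities of these rows do not change. Since $\dot\Gamma$ vanishes on $W_1,\dots,W_s$, we may take
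\[
R_s=\sum_{l\le s}Q_lS'_lQ_l .
\]
By \eqref{SJ} and \eqref{weak}, the conditional means of the terms add up to norm $O(T\beta^5N)=O(\beta^4n)$. Split each centered term according to $H=H'+(H-H')$. By \eqref{Hbounds}, the second parts add up to $L^2$ norm $O(T\beta^{-4}\sqrt n)=O(\beta^4n)$.

The first parts form a martingale with increments $O(\beta^3n)$. Under \eqref{weak}, its predictable variation is $O(T\beta^4nN)=O(\beta^3n^2)$. By the matrix Freedman inequality its norm is $O(\beta n)$ with probability $1-n^{-8}$, and it never exceeds $n^2$. Hence $\E\|R_s\|^2\lesssim\beta^2n^2$.
\end{proof}

\subsection{Proof of the lifting theorem}

A Hardy inequality converts small gradients into ignorance of a direction.

\begin{lemma}\label{hardy}
Let $v$ have a smooth positive density $p$ on the unit sphere of $\R^h$. Let $P$ be an orthogonal projection of rank $l\le h/2-2$, and put $\alpha=\|Pv\|^2$. Then
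\[
\E\frac{\alpha}{1-\alpha}\le\frac{4l}h+\frac4{h^2}\,\E\|\nabla\log p\|^2 .
\]
\end{lemma}

\begin{proof}
Put $t=\alpha/(1-\alpha)$. The tangent field $(Pv-\alpha v)/(1-\alpha)$ has squared length $t$ and divergence $l-(h-l-2)t$. Its singular set has codimension above $2$, so we may integrate by parts. This gives
\[
(h-l-2)\,\E t\le l+\big(\E t\cdot\E\|\nabla\log p\|^2\big)^{1/2},
\]
and the claim follows from $h-l-2\ge h/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lift}]
We may fix the solver's random choices and assume $j<r$. The equations $(a,b)$ are Gaussian vectors in $\R^{n+1}$. Let $\Gamma=\Gamma(F)$ be their covariance and $e_0$ the direction of $b$. Its blocks are $\Sigma$, the vector $\Sigma x$, which is a fixed multiple of $F_1\xi$, and a constant.

The quadratic form of $\Gamma$ at $(u,t)$ is $\langle\Sigma(u+tx),u+tx\rangle+\sigma^2t^2$, so $\Gamma\succeq\sigma^2I/3$. Also, $\Gamma$ is the identity on the orthogonal complement of $e_0$ and the columns of $F$. By the choice of $d$, Theorem~\ref{record} applies in dimension $n+1$ with $\delta=\sigma^{48}$ (add one bit of memory if necessary). Given $\Pi_s$, the matrix $F$ has density proportional to $p_s(\Gamma(F))$ with respect to the uniform measure.

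Let $\ell=\lceil\log_2\delta^{-1/2}\rceil$. Divide the batches into epochs of $\lfloor c_0\ell n/N\rfloor$ batches, padding the last one, where $c_0$ is a small constant. Let $s_t$ be the time at which epoch $t$ ends, and call $f_t=1+t\ell$ the {\em front}. If the constant in the definition of $j$ is large, the last front is at most $j$.

Let $\W^t$ be spanned by $\W_{s_t}$ and $e_0$, and at the last time also by $\hat x$. Define the space of chains that have been touched at or beyond the front:
\[
\X_t=\lin\{F_i^Tw:\ w\in\W^t,\ i\ge f_t\}\subset\R^d .
\]
We shall prove that
\begin{equation}\label{goal}
\E\|P_{\X_0}\xi\|\lesssim\sigma^2,\qquad
\E\|P_{\X_{t+1}}\xi\|\le\E\|P_{\X_t}\xi\|+C\sigma^2 .
\end{equation}

This implies the theorem. There are at most $1/\sigma$ epochs, so the last space $\X$ satisfies $\dist(\xi,\X)\ge1/2$ with probability $0.9$. Write $f(\Sigma)x=\sum_iy_iF_i\xi$. Since $F_i^T\hat x\in\X$ for $i>j$,
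\[
\|\hat x-f(\Sigma)x\|^2\ge\sum_{i>j}\|F_i^T\hat x-y_i\xi\|^2\ge\frac14\sum_{i>j}y_i^2 .
\]

For the first part of \eqref{goal}, let $w$ be one of the Gaussian vectors spanning $\W_0$. Then $F^Tw$ has covariance $(K-\delta I/2)\otimes I_d$. So the law of $\X_0$ is invariant under rotations of $\R^d$, and $\E\|P_{\X_0}\xi\|^2\lesssim r\delta n/d\le\sigma^4$.

For the second part, fix $t$ and write $\W,\X,f$ for $\W^t,\X_t,f_t$. Use primes for the same objects at $t+1$. Call a subspace {\em small} if its dimension is at most $\sqrt\delta\,n$. Each of $\W$, $\W'$ and $W_s$ fails to be small with probability $O(\sqrt\delta)$, and these events are determined by the record.

Let $\zeta$ be the normalized projection of $\xi$ onto $\X^\perp$. Put $\zeta=0$ if this projection vanishes or $\W$ is not small. When $\W$ is small, $\|P_{\X'}\xi\|\le\|P_\X\xi\|+\|P_{\X'}\zeta\|$. So it suffices to show
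\begin{equation}\label{goal2}
\E\|P_{\X'}\zeta\|^2\lesssim\sigma^4 .
\end{equation}
The vectors $v_i=F_i\zeta$, $i\ge f$, are {\em exactly} orthogonal to $\W$. This is what prevents the losses of one epoch from being amplified in the next. For $s_t\le s\le s_{t+1}$ put
\[
\phi_i(s)=\frac1{n^2}\,\E\Big\|\sum_{s_t<l\le s}S_lv_i\Big\|^2=\frac1{n^2}\sum_{s_t<l\le s}\E\|S_lv_i\|^2,\qquad \phi_{r+1}=0 .
\]

\medskip
{\em Step 1: information moves at bounded speed.}
Fix $i>f$, and suppose that $\zeta\ne0$. Condition on $\Pi_s$, then on the restriction of $F^T$ to $\W$, which determines $\zeta$. Condition further on all blocks other than $F_i$, and on the restriction of $F_i$ to $\zeta^\perp$. Only $v_i$ remains unknown.

Let $\mathcal E$ be the orthogonal complement of $\W$ and of the ranges of the parts of $F$ just fixed. It contains $v_i$ and has dimension at least $n/2$. By invariance of the uniform measure, $v_i$ has density proportional to $p_s$ on the unit sphere of $\mathcal E$.

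Move $v_i$ in a tangent direction $w$. This is the rotation $\Omega=wv_i^T-v_iw^T$, and
\[
\dot\Gamma=wz^T+zw^T,\qquad z=\sum_{|l-i|\le1}(K-I)_{il}\,v_l .
\]
Both $\Omega$ and $\dot\Gamma$ vanish on $\W$. By Theorem~\ref{record}(c), the derivative of $\log p_s$ is
\begin{equation}\label{derivative}
\Big\langle R_{s_t}+\sum_{s_t<l\le s}S_l,\ \dot\Gamma\Big\rangle .
\end{equation}
So the mean square gradient is $O(n^2(\delta+\phi_{i-1}+\phi_i+\phi_{i+1}))$.

The matrix $\Gamma$ is the identity on $\mathcal E\cap v_i^\perp$. Hence $\langle\Gamma u,u\rangle\ge\|P_{\mathcal E}u\|^2-\langle u,v_i\rangle^2$ for all $u$. It follows that $\omega_{s+1}(v_i)\le\alpha/(1-\alpha)$, where $\alpha$ is the squared length of the projection of $v_i$ onto the fixed subspace $P_{\mathcal E}W_{s+1}$. Use Lemma~\ref{hardy} if $W_{s+1}$ is small, and the bound $\omega_{s+1}\le3/\sigma^2$ otherwise. Theorem~\ref{record}(b) then gives
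\[
\phi_i(s+1)-\phi_i(s)\le\frac{C_2N}n\big(\phi_{i-1}(s)+\phi_i(s)+\phi_{i+1}(s)+\sigma^{-2}\sqrt\delta\,\big),\qquad i>f .
\]
For $i=f$, the bound $\omega_{s+1}\le3/\sigma^2$ gives an increment of at most $C_2N/(n\sigma^2)$. By induction on $s$,
\[
\phi_i(s)\le\sigma^{-2}\big(2^{f-i}+\sqrt\delta\,\big)\exp\big(5C_2(s-s_t)N/n\big).
\]
For small $c_0$ the exponential is at most $\delta^{-1/4}$ throughout the epoch. Since $f'=f+\ell$, we conclude that
\begin{equation}\label{front}
\phi_{f'-1}(s_{t+1})+\phi_{f'}(s_{t+1})\lesssim\sigma^{-2}\delta^{1/4}=\sigma^{10}.
\end{equation}

\medskip
{\em Step 2: beyond the new front the chains cannot be told apart.}
Again let $\zeta\ne0$. Condition on $\Pi_{s_{t+1}}$ and on the restriction of $F^T$ to $\W$. Let $O\in SO(\X^\perp)$, extended by the identity on $\X$, act by $F_i\mapsto F_iO$ for all $i\ge f'$. This action preserves the uniform measure and the restriction of $F^T$ to $\W$.

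Condition also on the orbit of $F$, and fix a base point in it. Then $F$ is described by a random $O$ with density proportional to $p_{s_{t+1}}$. Moreover $\X'=O^T\X'_0$, where $\X'_0$ is the space belonging to the base point. Thus $\|P_{\X'}\zeta\|\le\|PO\zeta\|$, where $P$ projects onto the fixed space $P_{\X^\perp}\X'_0$. If $\W'$ is small, $P$ has rank at most $r\sqrt\delta\,n\le\sigma^{23}n$, whereas $\dim\X^\perp\ge d/2$.

Multiply $O$ on the right by the rotations generated by $\Omega_0=w\zeta^T-\zeta w^T$, where $w\in\X^\perp$ and $w\perp\zeta$. In $\R^{n+1}$ this corresponds to $\Omega=\sum_{i\ge f'}F_i\Omega_0F_i^T$. Since $K$ is tridiagonal, only one link changes:
\[
\dot\Gamma=K_{f',f'-1}\big(F_{f'}\Omega_0F_{f'-1}^T-F_{f'-1}\Omega_0F_{f'}^T\big).
\]
Both $\Omega$ and $\dot\Gamma$ vanish on $\W$, so \eqref{derivative} applies. Each rank-one term of $\dot\Gamma$ contains $v_{f'-1}$ or $v_{f'}$. By \eqref{front}, the gradient with respect to $w$ has mean square $O(\sigma^{10}n^2)$.

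The logarithmic gradient of the density of $O\zeta$ is obtained by applying $O$ to this gradient and taking the conditional expectation given $O\zeta$. So it obeys the same bound, and Lemma~\ref{hardy} yields
\[
\E\|P_{\X'}\zeta\|^2\lesssim\frac{\sigma^{23}n}d+\frac{\sigma^{10}n^2}{d^2}+\sqrt\delta\lesssim\sigma^4 .
\]
This is \eqref{goal2}, and the proof is complete.
\end{proof}

\section{Comparison with conjugate gradients}\label{s:cg}

In this section $\e=1/10$ and $\sigma=1/(10k)$. We allow any memory between $Cn\log^2n$ and $n^2/(k\log n)^C$ bits. For example, the memory may be $n^{1.9}$ bits, with $k$ a small power of $n$.

\subsection{Gaps in the spectrum}

Let $E$ be $\rho$-thick with $\rho=k^{-o(1)}$. Every solver needs $cn$ equations even for $\Sigma=I$. So Theorems~\ref{upper} and~\ref{lower} show that the optimal number of equations is
\begin{equation}\label{answer}
n\,D(E)\,k^{o(1)} .
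\end{equation}
In particular, raising the memory from nearly linear to nearly quadratic gains at most a factor $k^{o(1)}$, whatever the shape of $E$.

For $E=[k^{-2},2k^{-2}]\cup[\frac12,1]$ we have $D(E)=O(\log k)$. This covers spectra like the one in the example of \cite{SV}. Algorithm~\ref{alg} needs $nk^{o(1)}$ equations there, against the order $nk^2$ for Kaczmarz's method. For the full interval, $D(E)$ is of order $k$. The lower bound $cnk$ is then a noisy form of the conjecture in \cite{SSV}, and it matches the bound $O(nk\log(nk))$ of \cite{Jain} up to the logarithm.

\subsection{Few distinct singular values}

With exact matrix--vector products, CG terminates after $|E|$ steps. A solver with small memory has no such property, because Theorem~\ref{lower} involves $E^+$ rather than $E$. The same enlargement of eigenvalues to short intervals governs CG in finite precision \cite{Gre}. Musco, Musco and Sidford \cite{MMS} showed that it can raise the degree to a power of $k$. We need the full power.

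\begin{theorem}\label{few}
Let $\Delta=\lceil C\log n\log k\rceil$. Let $E$ consist of $k^{-2}$ and of the numbers $e^{-i/\Delta}$, $i\in\mathbb Z$, that lie in $[k^{-2},1]$. Then $|E|=O(\log n\log^2k)$, but every solver with memory in the above range needs $cnk/\log k$ equations.
\end{theorem}

\begin{proof}
By Theorem~\ref{lower} it suffices to show that $D:=D(E^+)\ge ck/\log k$. Let $p$ attain $D$, with zeros in $[k^{-2},1]$, and put $u(s)=\log p(-s)$. This function is increasing and concave, and $\log|p(z)|\le u(|z|)$. From $p(k^{-2})\le1/2$ we get $u(k^{-2})\ge1/3$.

We first bound $p$ between the short intervals. The function
\[
g(w)=\operatorname{Re}\operatorname{arccosh}\frac{\sin(\pi\Delta w)}{\sin(\pi\Delta n^{-2})}\ \ge0
\]
vanishes on the real slits $|w+i/\Delta|\le n^{-2}$ and is harmonic elsewhere. It satisfies $g(w)\ge\pi\Delta|\operatorname{Im}w|$ everywhere, and $g\le2\log n$ on the real axis.

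Let $ek^{-2}\le\lambda\le1/e$, and consider the square of side $2$ centered at $\log\lambda$. The function $\operatorname{Re}\big((w-\log\lambda)^2\big)+2g(w)/(\pi\Delta)$ is at least $1$ on its boundary and nonnegative on the slits. The subharmonic function $\log|p(e^w)|$ is at most $u(e\lambda)\le eu(\lambda)$ in the square and negative on the slits. By the maximum principle,
\begin{equation}\label{between}
\log|p(\lambda)|\le\frac{4\log n}\Delta\,u(\lambda).
\end{equation}

Let $s_0=100k^{-2}$, and let $U$ be the maximum of $u(s)/\sqrt s$ on $[s_0,1]$, attained at $s$. Then $U\ge k/30$, and $u(\lambda)\le U\max(\sqrt\lambda,\sqrt{s_0})$ on $[0,1]$. The Poisson formula for the slit plane reads
\[
U\sqrt s=u(s)=\frac1\pi\int_0^\infty\log|p(\lambda)|\,\frac{\sqrt s\,d\lambda}{\sqrt\lambda\,(\lambda+s)} .
\]
The range $\lambda<ek^{-2}$ contributes at most $U\sqrt s/4$, since $\log|p|\le U\sqrt{s_0}$ there. By \eqref{between}, the range $ek^{-2}\le\lambda\le1/e$ contributes $O(U\sqrt s\log n\log k/\Delta)$, which is at most $U\sqrt s/4$. The remaining range contributes $O(D\sqrt s\log k)$, since $\log|p(\lambda)|\le D\log(1+k^2\lambda)$. Hence $k/30\le U\lesssim D\log k$.
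\end{proof}

Take $k=n^c$. A known spectrum of $O(\log^3n)$ points is then as hard as the whole interval, up to logarithms.

\section{Some open problems}

\noindent
{\bf Consistent systems:} Theorem~\ref{upper} allows $\sigma=0$, but Theorem~\ref{record} splits independent noise off every equation and so needs $\sigma>0$. We expect \eqref{answer} to hold for exactly consistent systems as well.

\medskip\noindent
{\bf Thin clusters:} Can the factor $k^{o(1)}$ in \eqref{answer} be replaced by a power of $\log k$? For clusters whose relative width is a fixed negative power of $k$, our two bounds differ polynomially. There the answer should reflect a trade-off between the size of a batch and the resolution it provides.

\medskip\noindent
{\bf Unknown spectrum and repeated equations:} Algorithm~\ref{alg} is given the set $E$, while CG discovers it. An adaptive version with practical constants would be valuable. On the side of lower bounds, our proof uses the independence of the batches. It does not cover a solver that may return to earlier equations.

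\end{document}
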